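\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bt}{\bar\theta}

\begin{document}

\title{Optimal multiple sequence segmentation\\ on an unknown phylogeny}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to split $n$ aligned sequences of length $m$ into independently evolving blocks when the sequences are the leaves of an unknown tree with a molecular clock. Substitution rates are driven by an unknown fitness function in which each site interacts with boundedly many others. We assume neither equilibrium, nor reversibility, nor mixing. Our main result is that order $\varepsilon^{-2}\log m$ well separated pairs of close relatives suffice to recover all points of independence, where $\varepsilon$ is the strength of the dependence. The estimator sees only the alignment. It needs $m$ to be at least of order $\varepsilon^{-2}\log^3n$, or $\log^3n$ if interactions have bounded range. On Yule trees it follows that order $\varepsilon^{-2}\log m$ sequences suffice, and we prove that this many are necessary on every tree, even a known one. For fixed $\varepsilon$, a second algorithm recovers on Yule trees the whole interaction graph, whatever the order of the interactions, in time $O(m^2\log^4m)$. With independent sequences this task contains the sparse noisy parity problem.
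\end{abstract}

\section{Introduction}

Splitting a long alignment of DNA or protein sequences into independent blocks reduces its analysis to several smaller problems. De Castro and Leonardi \cite{CL} formalized this task as the estimation of the \emph{points of independence} of a random vector. They proved that a penalized likelihood estimator is strongly consistent when the rows of the alignment are i.i.d., and they applied it to $21$ Ebola virus proteins of length $326$. The rows of such an alignment, however, are related by descent. Two substitutions that happened by chance on one old branch are copied into many rows, where they look like strong evidence of dependence. This is a long-standing difficulty in comparative biology \cite{Fe,MF} and in the study of protein coevolution \cite{QC}.

Here we treat the segmentation problem for related sequences. An arbitrary ancestral sequence evolves down an unknown tree, and we observe its $n$ present-day descendants once. Sites interact through a fitness function, and blocks may have any length. We show that a simple weighted statistic recovers the blocks if the tree contains order $\varepsilon^{-2}\log m$ well separated pairs of close relatives and the sequences are not too short. The rest of the tree is arbitrary, apart from the molecular clock. On standard random trees the resulting sample size is optimal up to a constant factor. The idea is to compare two close relatives that differ at two given sites. If the sites lie in different blocks, a symmetry makes the expected comparison exactly zero. If two substitutions favour each other, they tend to occur in the same relative. Both facts hold whatever the common ancestor was, so the deep history never has to be estimated or averaged out.

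Relatedness can even make the computation easier. For interactions of bounded range we give an algorithm whose cost is linear in $m$. For interactions of arbitrary range and order we give one, based on quartets of relatives, whose cost is quadratic in $m$. From independent rows, all known algorithms for the latter task take time $m^{\Omega(d)}$, where $d$ bounds the number of partners of a site.

We know of no earlier result that attains the optimal sample size for these problems from a single alignment on an unknown tree. The closest work is by Chakrabarty, Kannan and Tian \cite{CKT}. They detect a history-independent correlation between two characters through a subquadratic variance bound for leaf counts. Their model needs no clock and is not contained in ours. For i.i.d.\ rows, the logarithmic sample size for graph recovery is classical \cite{BMS,SW,KM}. Learning from an observed trajectory of the dynamics was introduced in \cite{BGS}, and Gaitonde, Moitra and Mossel \cite{GMM} discovered that a trajectory allows one to avoid the noisy parity problem. We observe no trajectory, no ancestor and no branching time. Comparing disjoint pairs of relatives is an old idea when the tree is known \cite{Fe,RN,Ma}. Our weights are related to the sequence reweighting of \cite{Mo}, and they are stable for the same reason as the exponential mechanism \cite{MT}. Our method does need the clock and the close relatives, so it complements the i.i.d.\ theory without containing it. We have not tried to make the constants practical.

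Section~\ref{secdefs} defines the model and the estimator and states the upper and lower bounds. Section~\ref{secalgs} describes the two faster algorithms, and Section~\ref{secproofs} contains the proofs. Section~\ref{secex} applies the results to random trees and shows that penalized likelihood can fail on related sequences.

\section{Evolutionary model and model selection}\label{secdefs}

Let $A$ be an alphabet with $q\ge2$ letters, let $m\ge2$, and write $1\!:\!i$ for $\{1,\dots,i\}$. For $x\in A^m$ let $x^{i,a}$ be the sequence $x$ with its $i$th letter replaced by $a$. Given a \emph{fitness function} $F\colon A^m\to\mathbb R$, put $\nabla_{i,a}F(x)=F(x^{i,a})-F(x)$. The \emph{epistasis} between sites $i\ne j$ and its strength are
\[
E_{ij}(x;a,b)=\nabla_{i,a}F(x^{j,b})-\nabla_{i,a}F(x),\qquad
\theta_{ij}=\max_{x,a,b}|E_{ij}(x;a,b)|.
\]
Note that $E_{ij}(x;a,b)=E_{ji}(x;b,a)$. The \emph{interaction graph} $G^*$ joins $i$ and $j$ when $\theta_{ij}>0$, and its connected components are the \emph{blocks}. For a nonempty proper subset $S$ of $1\!:\!m$ let $\theta(S)=\max\{\theta_{ij}\colon i\in S,\ j\notin S\}$. The set of points of independence is
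\[
U^*=\{\,i+\tfrac12\colon 1\le i<m,\ \theta(1\!:\!i)=0\,\}.
\]
We call $F$ \emph{$\varepsilon$-separated} if each $\theta(1\!:\!i)$ is either zero or at least $\varepsilon$.

Fix an integer $d\ge1$ and a number $K\ge4$. We make three assumptions.
\begin{itemize}
\item[\bf(A1)] Every site has at most $d$ neighbours in $G^*$.
\item[\bf(A2)] A sequence evolves as a continuous-time Markov chain that jumps from $x$ to $x^{i,a}$, $a\neq x_i$, at rate
\[
r_i(x,a)=\Phi_{i,x_i,a}\bigl(\nabla_{i,a}F(x)\bigr).
\]
Each $\Phi_{i,b,a}$ is differentiable on an interval containing all the arguments at which it is used. On that interval its values and its derivative lie in $[1/K,K]$.
\item[\bf(A3)] The chain runs down a rooted tree with $n$ leaves, starting from an arbitrary, possibly random, root sequence. At each internal vertex it splits into two or more conditionally independent copies. All leaves are at the same distance from the root.
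\end{itemize}
We observe the leaf sequences $X^1,\dots,X^n$. The tree, the root sequence, $F$ and the functions $\Phi_{i,b,a}$ are unknown.

\begin{remark}
We have $\theta(S)=0$ exactly when $F$ is a function of $x_S$ plus a function of $x_{S^c}$. So $U^*$ is the set of points of independence, in the sense of \cite{CL}, of the law $P\propto e^F$. The standard example of (A2) is the mutation--selection model \cite{HB}, where $\Phi_{i,b,a}(s)=\mu_i(b,a)\,s/(1-e^{-s})$. If the $\mu_i$ are symmetric and the root has law $P$, then every row has law $P$. Assumption (A1) covers arbitrary positive laws on blocks of length at most $d+1$, positive Markov chains of order at most $d/2$ on blocks of any length, and Potts models with long-range contacts.
\end{remark}

Throughout, $c$ and $C$ denote positive constants that depend only on $q,d,K$ and may change from line to line. The same holds for the constants in $O(\cdot)$. We fix
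\[
c_1=e^{-qK}/K,\qquad C_1=2qK,\qquad \Lambda=3C_1/c_1,\qquad R=2\Lambda^2,\qquad \sigma=1/\Lambda .
\]

Heights in the tree are measured from the leaves. Let $t_{uv}$ be the height of the last common ancestor of the leaves $u$ and $v$. The \emph{families at height $s$} are the classes of the equivalence relation $t_{uv}\le s$. A \emph{$\tau$-pair} is a pair of leaves with $\tau\le t_{uv}\le2\tau$. The role of the sample size is played by
\[
M_2(\tau)=\text{the number of families at height $1$ that contain a $\tau$-pair}.
\]

The estimator looks for such pairs through the proportion $h_{uv}$ of sites at which $X^u$ and $X^v$ differ. Fix $\tau>0$, put $\lambda=8\log n/(c_1\tau)$, and let
\[
\psi^{s}(u,v)=\exp\bigl\{-\lambda\operatorname{dist}\bigl(h_{uv},[c_1s,\,2C_1s]\bigr)\bigr\},\qquad s>0.
\]
For every ordered pair of leaves $\bu=(u_1,u_2)$ set $\psi_\bu=\psi^\tau(u_1,u_2)$ and $X^\bu=(X^{u_1},X^{u_2})$. Define weights, and the weighted average of a function $g$, by
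\begin{equation}\label{weights}
w_\bu=\frac{\psi_\bu}{1+\sum_{\bv}\psi_\bv\exp\{-\lambda(h_{u_1v_1}-c_1/2)_+\}},\qquad
T(g)=\frac{\sum_\bu w_\bu\, g(X^\bu)}{\sum_\bu w_\bu}.
\end{equation}
The numerator of $w_\bu$ selects relatives at the right distance. The denominator keeps a large group of similar sequences from being counted many times.

A \emph{probe} for the sites $i\neq j$ is a tuple $p=(i,j,a,b,B,y)$, where $a,b\in A$, the set $B$ consists of at most $d-1$ sites other than $i$ and $j$, and $y\in A^B$. Its \emph{contrast} is
\[
\varphi_p(x,x')=\bigl(\1\{x_i=a\}-\1\{x'_i=a\}\bigr)\bigl(\1\{x_j=b\}-\1\{x'_j=b\}\bigr)\,\1\{x_B=x'_B=y\}.
\]

\begin{definition}\label{defest}
The \emph{score} of two sites is $s_{ij}=\tau^{-2}\max_p|T(\varphi_p)|$, where $p$ ranges over the probes for $i$ and $j$. Given $\varepsilon,\nu>0$, the graph $\hat G$ joins $i$ and $j$ when $s_{ij}>\nu\varepsilon$. The estimator $\hat U$ is the set of points $i+\frac12$, $1\le i<m$, such that no edge of $\hat G$ joins $1\!:\!i$ to its complement.
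\end{definition}

\begin{theorem}\label{main}
There are positive constants $\tau_0,\nu,C$, depending only on $q,d,K$, with the following property. Let $0<\varepsilon\le1$, $0<\delta\le\frac14$ and $0<\tau\le\tau_0$. Assume {\rm(A1)--(A3)} and
\begin{equation}\label{cond}
M_2(\tau)\ge\frac{C\log(m/\delta)}{\varepsilon^2\tau^2},\qquad
m\ge\frac{C\log^3(n/\delta)}{\varepsilon^2\tau^2}.
\end{equation}
Then, with probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[\rm(i)] No edge of $\hat G$ joins two different blocks.
\item[\rm(ii)] Every set $S$ with $\theta(S)\ge\varepsilon$ is joined to its complement by an edge of $\hat G$.
\item[\rm(iii)] If $\tau\max_{i\ne j}\theta_{ij}\le\tau_0\varepsilon$, then $\hat G$ contains every pair with $\theta_{ij}\ge\varepsilon$ and no pair with $\theta_{ij}=0$.
\end{itemize}
In particular, on this event $\hat U=U^*$ if $F$ is $\varepsilon$-separated.
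\end{theorem}

Blocks need not be intervals. If every nonzero $\theta(S)$ is at least $\varepsilon$, then (i) and (ii) say that the components of $\hat G$ are exactly the blocks. Assumption (A2) forces $\theta_{ij}\le K^2$, so the condition in (iii) always holds for $\tau=\tau_0\varepsilon/K^2$.

The order $\varepsilon^{-2}\log(m/\delta)$ cannot be improved on any tree.

\begin{theorem}\label{lower}
Fix a tree as in {\rm(A3)}, $0<\varepsilon\le1$ and $0<\delta\le\frac14$. Let $\Phi_{i,b,a}(s)=e^{s/2}$ and let the root have law $P\propto e^F$. Suppose that some estimator, which may know the tree, equals $U^*$ with probability at least $1-\delta$ for every $\varepsilon$-separated $F$ that satisfies {\rm(A1)} and {\rm(A2)} and whose blocks are intervals of length at most two. Then $n\ge c\,\varepsilon^{-2}\log(m/\delta)$.
\end{theorem}

Both theorems are proved in Section~\ref{secproofs}.

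\section{Computation of the estimator}\label{secalgs}

The distances and weights take $O(n^2m)$ operations. There are $O(m^{d+1})$ probes, so Definition~\ref{defest} can be evaluated in time $O(n^2m^{d+1})$. The two variants below remove $d$ from the exponent. In both, $\hat G$ and $\hat U$ are obtained from the scores as before.

\subsection{Local algorithm}

Suppose that interactions have \emph{bounded range}, meaning that $\theta_{ij}=0$ whenever $|i-j|>d$. This includes short contiguous blocks and Markov chains. We then compute $s_{ij}$ only for $i<j\le i+d$, using only probes with $B\subset[i-d,i+d]$, and set the other scores to zero. For $i\le m/2$ we compute the distances $h_{uv}$ in \eqref{weights} from the last $\lfloor m/4\rfloor$ sites. For $i>m/2$ we use the first $\lfloor m/4\rfloor$ sites. The running time is $O(n^2m)$. In addition, the condition on $m$ no longer involves $\varepsilon$.

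\begin{theorem}\label{thlocal}
For interactions of bounded range, Theorem~\ref{main} holds for the local algorithm with \eqref{cond} replaced by
\[
M_2(\tau)\ge\frac{C\log(m/\delta)}{\varepsilon^2\tau^2},\qquad m\ge\frac{C\log^3(n/\delta)}{\tau^2}.
\]
\end{theorem}

\subsection{Quartet algorithm}

The search over $(B,y)$ is needed because the sign of an epistasis may depend on the letters at other sites. Two pairs that are related to each other usually share those letters. Multiplying their contrasts therefore removes the unknown sign.

A \emph{$\tau$-quartet} is a tuple $\bu=(u_1,u_2,u_3,u_4)$ of leaves in which $(u_1,u_2)$ and $(u_3,u_4)$ are $\tau$-pairs and $(u_1,u_3)$ is an $R\tau$-pair. Let $M_4(\tau)$ be the number of families at height $1$ that contain a $\tau$-quartet. We use \eqref{weights} with sums over all ordered $4$-tuples, with $X^\bu=(X^{u_1},\dots,X^{u_4})$, and with
\[
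\psi_\bu=\min\{\psi^\tau(u_1,u_2),\ \psi^\tau(u_3,u_4),\ \psi^{R\tau}(u_1,u_3)\}.
\]
Write $\varphi_{ij}^{ab}$ for the contrast of the probe with $B=\emptyset$, and put
\[
g_{ij}(x^1,x^2,x^3,x^4)=\frac1{q^2}\sum_{a,b}\varphi^{ab}_{ij}(x^1,x^2)\,\varphi^{ab}_{ij}(x^3,x^4),\qquad
s_{ij}=\tau^{-2}\,|T(g_{ij})|^{1/2}.
\]
All scores are computed in time $O(n^4m^2)$.

\begin{theorem}\label{thquartet}
Theorem~\ref{main} holds for the quartet algorithm with \eqref{cond} replaced by
\[
M_4(\tau)\ge\frac{C\log(m/\delta)}{\varepsilon^4\tau^4},\qquad m\ge\frac{C\log^3(n/\delta)}{\varepsilon^4\tau^2}.
\]
\end{theorem}

\section{Proofs}\label{secproofs}

By (A2) and the mean value theorem, for $j\ne i$ and $a\ne x_i$,
\begin{equation}\label{mvt}
r_i(x^{j,b},a)-r_i(x,a)=\xi\,E_{ij}(x;a,b)\quad\text{for some }\xi\in[1/K,K].
\end{equation}
In particular $r_i(x,a)$ depends only on the letters of $x$ at $i$ and at its neighbours.

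We use the usual graphical construction of the chain. Each pair $(i,a)$ has an independent Poisson clock of rate $K$, and each ring carries an independent mark, uniform on $[0,K]$. At a ring, site $i$ is set to $a$ if $x_i\neq a$ and the mark is at most $r_i(x,a)$.

\begin{lemma}\label{basic}
Let $t\le1$.
\begin{itemize}
\item[\rm(a)] From any initial sequence, any $l$ given sites carry any given letters at time $t$ with probability at least $(c_1t)^l$.
\item[\rm(b)] If two chains use the same clocks and marks and differ initially at one site, then the expected number of sites at which they differ at time $t$ is at most $e^{qKd}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a) it suffices that each of the sites has exactly one ring before time $t$, for the required letter and with mark at most $1/K$. These events are independent and have probability $(t/K)e^{-qKt}\ge c_1t$. For (b), a new disagreement needs a ring at a neighbour of a disagreeing site. So each disagreement creates new ones at rate at most $qKd$.
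\end{proof}

We next compute the mean of a contrast between two close relatives. It is essential that the error be proportional to
\[
\bt_{ij}=\min\{\theta(S)\colon i\in S,\ j\notin S\}.
\]
Note that $\bt_{ij}\ge\theta_{ij}$, and that $\bt_{ij}=0$ if $i$ and $j$ lie in different blocks. For $a'\ne z_i$ and $b'\ne z_j$ define
\[
\gamma(z;a',b')=r_i(z,a')\bigl[r_j(z^{i,a'},b')-r_j(z,b')\bigr]+r_j(z,b')\bigl[r_i(z^{j,b'},a')-r_i(z,a')\bigr].
\]
By \eqref{mvt},
\begin{equation}\label{sign}
\gamma(z;a',b')=\xi\,E_{ij}(z;a',b')\quad\text{for some }\xi\in[2K^{-2},2K^2].
\end{equation}
Finally, let
\[
\beta^{ab}(z)=\sum_{a'\ne z_i,\ b'\ne z_j}\bigl(\1\{a'=a\}-\1\{z_i=a\}\bigr)\bigl(\1\{b'=b\}-\1\{z_j=b\}\bigr)\,\gamma(z;a',b').
\]
This function depends on at most $2d+2$ sites, and $|\beta^{ab}|\le C\theta_{ij}$.

\begin{lemma}\label{expansion}
Let $X_t$ and $X'_t$ be independent chains started from the same sequence $z$, and let $t\le1$. For every probe $p=(i,j,a,b,B,y)$ we have $\E|\varphi_p(X_t,X'_t)|\le C_1^2t^2$ and
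\[
\bigl|\,\E\varphi_p(X_t,X'_t)-t^2\,\1\{z_B=y\}\,\beta^{ab}(z)\,\bigr|\le C\,t^3\,\bt_{ij}.
\]
\end{lemma}

\begin{proof}
A nonzero contrast needs a ring at $i$ and a ring at $j$, each in one of the two chains. This gives the first bound.

Let $\cL$ be the generator of the pair $(X_t,X_t')$ and let $f(t)=(e^{t\cL}\varphi_p)(z,z)$. The contrast vanishes at $(z,z)$ and at all states one jump away. Hence $f(0)=f'(0)=0$, and $f''(0)$ is the sum, over paths of two jumps, of the product of the two rates times the final contrast. Only paths that change $i$ to some $a'$ and $j$ to some $b'$ contribute. Suppose that both changes occur in one given chain. The two possible orders then have total weight
\[
r_i(z,a')\,r_j(z^{i,a'},b')+r_j(z,b')\,r_i(z^{j,b'},a'),
\]
and the final contrast is $(\1\{a'=a\}-\1\{z_i=a\})(\1\{b'=b\}-\1\{z_j=b\})\1\{z_B=y\}$. Suppose instead that $i$ changes in the given chain and $j$ in the other. Then the total weight is $2r_i(z,a')r_j(z,b')$ and the contrast has the opposite sign. There are two choices of the given chain, so $f''(0)=2\,\1\{z_B=y\}\beta^{ab}(z)$.

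It remains to show that $|f'''|\le C\bt_{ij}$ on $[0,1]$. Choose $S$ with $i\in S$, $j\notin S$ and $\theta(S)=\bt_{ij}$, and consider the fitness function
\begin{equation}\label{decouple}
F^0(x)=F(x_S,z_{S^c})+F(z_S,x_{S^c}).
\end{equation}
With the same functions $\Phi$ it satisfies (A1) and (A2), and its interaction graph is contained in $G^*$. Its rate $r^0_l$ is the rate $r_l$ with the letters on the side not containing $l$ frozen at $z$. So \eqref{mvt} gives $|r_l-r_l^0|\le dK\bt_{ij}$ for every site $l$.

Let $\cL_0$ be the generator of the pair under $F^0$. Under $F^0$ the restrictions of the two chains to $S$ and to $S^c$ are four independent processes. The contrast is an antisymmetric function of the two restrictions to $S$, multiplied by a function of the two restrictions to $S^c$. Therefore $(e^{t\cL_0}\varphi_p)(z,z)=0$ for all $t$. Differentiating three times, we get
\begin{equation}\label{third}
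f'''(t)=\bigl(e^{t\cL}(\cL^3-\cL_0^3)\varphi_p\bigr)(z,z)+\bigl((e^{t\cL}-e^{t\cL_0})\cL_0^3\varphi_p\bigr)(z,z).
\end{equation}

If $g$ depends on $l$ sites and $|g|\le1$, then $\cL g$, $\cL_0g$ and their difference depend on at most $l(d+1)$ sites. The first two are bounded by $Cl$ and the difference by $Cl\bt_{ij}$. By telescoping, the first term of \eqref{third} is $O(\bt_{ij})$. Moreover, $\cL_0^3\varphi_p$ is bounded by $C$ and depends on at most $C$ sites.

For the second term, run the chains for $F$ and $F^0$ from $z$ with the same clocks and marks. Let $\zeta(t)$ be the largest probability, over all sites, that they have disagreed at that site by time $t$. A first disagreement at a site arises at rate at most $qdK\bt_{ij}$ while all its neighbours agree, and at rate at most $qK$ otherwise. Thus
\[
\zeta(t)\le qdK\int_0^t\bigl(\bt_{ij}+\zeta(s)\bigr)\,ds .
\]
Gronwall's inequality gives $\zeta(1)\le C\bt_{ij}$, so the second term is also $O(\bt_{ij})$.
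\end{proof}

Let $\cF_s$ be the $\sigma$-field generated by the evolution at heights at least $s$. In the upper bounds we have $M_2\ge2$ or $M_4\ge2$, so we may assume that the root has height greater than $1$. Nothing below uses the law of the evolution above height $1$. Put $\bar h_{uv}=\E[h_{uv}\mid\cF_1]$.

\begin{lemma}\label{dist}
For all leaves $u,v$ and all $0<\eta\le1$,
\[
c_1\min(t_{uv},1)\le\bar h_{uv}\le C_1t_{uv},\qquad
\P\bigl(|h_{uv}-\bar h_{uv}|>\eta\bigr)\le2e^{-cm\eta^2}.
\]
The same holds if $h_{uv}$ is computed from a fixed set of at least $m/5$ sites.
\end{lemma}

\begin{proof}
Below height $t=\min(t_{uv},1)$ the two lines of descent are conditionally independent. By Lemma~\ref{basic}(a) they differ at a given site with conditional probability at least $c_1t$. If $t_{uv}\le1$, a difference needs a ring on a path of length $2t_{uv}$, which gives the upper bound. If $t_{uv}>1$ the upper bound is trivial.

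Now follow the ancestors of $u$ and $v$ from height $1$ to height $0$. The conditional expectation of $h_{uv}$, given $\cF_1$ and the path so far, is a martingale of finite variation. It jumps at rate at most $2qKm$. Each jump comes from a change at one site, in one or both ancestors, and so has size at most $C/m$ by Lemma~\ref{basic}(b). Its predictable quadratic variation is therefore at most $C/m$. A martingale with jumps bounded by $\kappa$ and predictable variation bounded by $V$ moves by more than $\eta$ with probability at most $2\exp\{-\eta^2/(2\kappa\eta+2V)\}$; see \cite[Lemma 2.1]{vdG}. This proves the claim.
\end{proof}

The weights are computed from the same data as the contrasts, and the next lemma deals with this dependence. Let $k=2$ for Definition~\ref{defest} and $k=4$ for the quartet algorithm. Let $\mathcal G_2$ be the set of all contrasts and $\mathcal G_4$ the set of all functions $g_{ij}$.

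From now on $\tau\le1/(4\Lambda^4)$. Call a pair \emph{admissible} if $\tau/\Lambda\le t_{u_1u_2}\le\Lambda\tau$. Call a $4$-tuple admissible if $(u_1,u_2)$ and $(u_3,u_4)$ are admissible and $R\tau/\Lambda\le t_{u_1u_3}\le\Lambda R\tau$. The last common ancestor of an admissible tuple has height at most $\sigma/2$. In an admissible $4$-tuple we have $t_{u_1u_3}\ge2\Lambda\tau$, so its two pairs are independent given $\cF_{t_{u_1u_3}}$. By Lemma~\ref{expansion} there is thus a constant $C_3$ such that
\begin{equation}\label{abs}
\E\bigl[\,|g(X^\bu)|\bigm|\cF_\sigma\bigr]\le C_3\tau^k\qquad\text{for all $g\in\mathcal G_k$ and all admissible $\bu$.}
\end{equation}

\begin{lemma}\label{transfer}
Let $0<\alpha\le1$. Suppose that
\[
M_k(\tau)\ge C\alpha^{-2}\tau^{-k}\log(m/\delta),\qquad m\ge C\alpha^{-2}\tau^{-2}\log^3(n/\delta),
\]
with $C$ large enough. Then, with probability at least $1-\delta$, there is a probability vector $\pi$ on the admissible $k$-tuples such that
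\begin{equation}\label{approx}
\Bigl|\,T(g)-\sum_\bu\pi_\bu\,\E[g(X^\bu)\mid\cF_\sigma]\,\Bigr|\le\alpha\tau^k\qquad\text{for all }g\in\mathcal G_k .
\end{equation}
\end{lemma}

\begin{proof}
Define $\bar\psi$, $\bar w$ and $\bar T$ like $\psi$, $w$ and $T$, with $\bar h$ in place of $h$. The weights $\bar w$ are $\cF_1$-measurable. They have three properties.
\begin{itemize}
\item[(W1)] The inadmissible tuples have total weight at most $1$.
\item[(W2)] The tuples whose first leaf lies in a given family at height $\sigma$ have total weight at most $1$.
\item[(W3)] The total weight is at least $M_k(\tau)/3$.
\end{itemize}

For (W1), let $s\in\{\tau,R\tau\}$. If $\bar h_{uv}$ is within $c_1\tau/2$ of $[c_1s,2C_1s]$, then Lemma~\ref{dist} gives $s/\Lambda\le t_{uv}\le\Lambda s$. So an inadmissible tuple has $\bar w_\bu\le\bar\psi_\bu\le e^{-\lambda c_1\tau/2}=n^{-4}$, and there are at most $n^4$ tuples.

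For the other two properties, write $\Psi$ for the sum of $\bar\psi_\bu$ over the tuples whose first leaf lies in the family under consideration. Inside a family at height $\sigma$ we have $\bar h\le C_1\sigma<c_1/2$. The denominators in \eqref{weights} are then at least $1+\Psi$, which proves (W2). Next take a family at height $1$ counted by $M_k(\tau)$. It contains a tuple with $\bar\psi_\bu=1$, so $\Psi\ge1$. Between this family and its complement we have $\bar h\ge c_1$. Hence each tuple with first leaf outside it adds at most $n^{-4}$ to its denominators. Its weight is thus at least $\Psi/(2+\Psi)\ge1/3$, which proves (W3).

Let $W$ be the total $\bar w$-weight of the admissible tuples, so that $W\ge M_k(\tau)/4$. Put $\pi_\bu=\bar w_\bu/W$ on these tuples. Let $f$ be $g$ or $|g|$, with $g\in\mathcal G_k$. For each family $\mathcal C$ at height $\sigma$, let $Y_{\mathcal C}$ be the sum of $\bar w_\bu f(X^\bu)$ over the admissible tuples inside $\mathcal C$. Every admissible tuple lies inside one such family. Given $\cF_\sigma$ the variables $Y_{\mathcal C}$ are independent, and $|Y_{\mathcal C}|\le1$ by (W2). By \eqref{abs},
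\[
\sum_{\mathcal C}\E[Y_{\mathcal C}^2\mid\cF_\sigma]\le\sum_{\mathcal C}\E\bigl[|Y_{\mathcal C}|\bigm|\cF_\sigma\bigr]\le C_3\tau^kW .
\]
Bernstein's inequality shows that
\begin{equation}\label{bern}
\Bigl|\sum_\bu\pi_\bu\bigl(f(X^\bu)-\E[f(X^\bu)\mid\cF_\sigma]\bigr)\Bigr|\le\alpha\tau^k/3
\end{equation}
except with probability $2\exp(-c\alpha^2\tau^kM_k(\tau))$. There are at most $Cm^{d+1}$ functions $f$, so \eqref{bern} holds for all of them with probability at least $1-\delta/2$. By (W1),
\begin{equation}\label{drop}
\Bigl|\bar T(f)-\sum_\bu\pi_\bu f(X^\bu)\Bigr|\le 2/W\le\alpha\tau^k/3 .
\end{equation}
Together with \eqref{abs}, these bounds also give $\bar T(|g|)\le(C_3+2)\tau^k$.

Finally let $\eta=\alpha/(36(C_3+2)\lambda)$. By Lemma~\ref{dist} and the condition on $m$, all $|h_{uv}-\bar h_{uv}|$ are at most $\eta$ with probability at least $1-\delta/2$. On that event $e^{-3\lambda\eta}\le w_\bu/\bar w_\bu\le e^{3\lambda\eta}$ for every $\bu$. Hence
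\[
|T(g)-\bar T(g)|\le(e^{6\lambda\eta}-1)\,\bar T(|g|)\le12\lambda\eta\,(C_3+2)\tau^k=\alpha\tau^k/3 .
\]
Adding \eqref{bern} and \eqref{drop} proves \eqref{approx}.
\end{proof}

\begin{lemma}\label{score}
There are positive constants $c_2\le1$ and $C_2$ such that \eqref{approx}, for any probability vector $\pi$ on the admissible tuples, implies for all $i\neq j$ that
\begin{equation}\label{twosided}
c_2\theta_{ij}-C_2\tau\bt_{ij}-\alpha^{2/k}\;\le\; s_{ij}\;\le\; C_2(\theta_{ij}+\tau\bt_{ij})+\alpha^{2/k}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=\theta_{ij}$ and $\bt=\bt_{ij}$. The lower bound is trivial if $\theta=0$. If $\theta>0$, choose $z^*$ with $\max_{a,b}|E_{ij}(z^*;a,b)|=\theta$. Let $B^*$ be the set of neighbours of $i$ other than $j$, so that $|B^*|\le d-1$. Then $E_{ij}(z;\cdot,\cdot)$ depends only on the letters of $z$ in $B^*\cup\{i,j\}$.

Fix an admissible tuple and let $Z$ be the sequence of its last common ancestor. It arises from an $\cF_\sigma$-measurable sequence by running the chain for a time between $\sigma/2$ and $\sigma$. By Lemma~\ref{basic}(a),
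\begin{equation}\label{diverse}
\P\bigl(Z=z^*\text{ on }B^*\cup\{i,j\}\bigm|\cF_\sigma\bigr)\ge(c_1\sigma/2)^{d+1}.
\end{equation}

\emph{Case $k=2$.} By Lemma~\ref{expansion}, every contrast for $i$ and $j$ has conditional mean at most $C\tau^2(\theta+\tau\bt)$ in absolute value. This gives the upper bound.

For the lower bound, put $J(a,b)=E_{ij}(z^*;a,b)$ and $p(a,b)=(i,j,a,b,B^*,z^*_{B^*})$. If $z=z^*$ on $B^*$, then
\[
J(a',b')-J(z_i,b')-J(a',z_j)+J(z_i,z_j)=E_{ij}(z;a',b').
\]
For such $z$, the definition of $\beta^{ab}$ and \eqref{sign} give
\[
\sum_{a,b}J(a,b)\beta^{ab}(z)=\sum_{a'\ne z_i,\ b'\ne z_j}E_{ij}(z;a',b')\,\gamma(z;a',b')\ge2K^{-2}\max_{a',b'}E_{ij}(z;a',b')^2 .
\]
The right side is nonnegative, and it equals $2K^{-2}\theta^2$ if $z$ also agrees with $z^*$ at $i$ and $j$. Lemma~\ref{expansion} and \eqref{diverse} now yield
\[
\sum_{a,b}J(a,b)\,\E[\varphi_{p(a,b)}(X^\bu)\mid\cF_\sigma]\ge c\tau^2\theta^2-C\tau^3\theta\bt .
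\]
The coefficients $J(a,b)$ do not depend on $\bu$ and are bounded by $\theta$. After averaging with $\pi$, some probe $p(a,b)$ therefore has mean at least $c\tau^2\theta-C\tau^3\bt$ in absolute value. Now apply \eqref{approx}.

\emph{Case $k=4$.} Put $t=t_{u_1u_3}$. Between $Z$ and the ancestor of $(u_1,u_2)$, a site on which $\beta^{ab}$ depends changes with probability $O(\tau)$. Since $|\beta^{ab}|\le C\theta\le C\bt$, Lemma~\ref{expansion} gives
\[
\E[\varphi^{ab}_{ij}(X^{u_1},X^{u_2})\mid\cF_t]=t_{u_1u_2}^2\,\beta^{ab}(Z)+O(\tau^3\bt).
\]
The same holds for $(u_3,u_4)$, and the two pairs are conditionally independent. Hence
\[
\E[g_{ij}(X^\bu)\mid\cF_t]=q^{-2}\,t_{u_1u_2}^2t_{u_3u_4}^2\sum_{a,b}\beta^{ab}(Z)^2+O(\tau^5\theta\bt+\tau^6\bt^2).
\]
For $a\ne Z_i$ and $b\ne Z_j$ we have $\beta^{ab}(Z)=\gamma(Z;a,b)$. By \eqref{sign}, the sum of squares is thus at least $c\theta^2$ on the event in \eqref{diverse}. Absorbing the term $\tau^5\theta\bt$ by the inequality of arithmetic and geometric means, we obtain
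\[
\E[g_{ij}(X^\bu)\mid\cF_\sigma]\ge\tau^4(c\theta^2-C\tau^2\bt^2),\qquad
\bigl|\E[g_{ij}(X^\bu)\mid\cF_\sigma]\bigr|\le C\tau^4(\theta+\tau\bt)^2 .
\]
Average with $\pi$, apply \eqref{approx} and take square roots.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{thquartet}]
Set
\[
\tau_0=\min\Bigl\{\frac1{4\Lambda^4},\frac{c_2}{4C_2}\Bigr\},\qquad \nu=\frac{c_2}2,\qquad \alpha=\Bigl(\frac{c_2\varepsilon}8\Bigr)^{k/2}.
\]
The hypotheses of the theorems imply those of Lemma~\ref{transfer}. So \eqref{twosided} holds for all $i\ne j$ with probability at least $1-\delta$.

If $i$ and $j$ lie in different blocks, then $\theta_{ij}=\bt_{ij}=0$ and $s_{ij}\le c_2\varepsilon/8$. This proves (i).

If $\theta(S)\ge\varepsilon$, choose $i\in S$ and $j\notin S$ with $\theta_{ij}=\theta(S)$. Then $\bt_{ij}=\theta_{ij}$, so $s_{ij}\ge\frac34c_2\theta_{ij}-\frac18c_2\varepsilon>\nu\varepsilon$. This proves (ii).

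Under the condition in (iii) we have $C_2\tau\bt_{ij}\le c_2\varepsilon/4$ for all pairs. So $s_{ij}\le\frac38c_2\varepsilon$ if $\theta_{ij}=0$, and $s_{ij}\ge\frac58c_2\varepsilon$ if $\theta_{ij}\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlocal}]
Keep $\tau_0$, $\nu$ and $\alpha$ from the previous proof, with $k=2$. Pairs with $|i-j|>d$ have $\theta_{ij}=s_{ij}=0$, so it suffices to prove \eqref{twosided} for the computed scores. We treat $i\le m/2$ with failure probability $\delta/2$; the other half is handled in the same way.

Let $S=1\!:\!\lfloor5m/8\rfloor$, fix any $z$, and define $F^0$ by \eqref{decouple}. Its interaction strengths are at most those of $F$, and they are equal to those of $F$ for the pairs under consideration. Couple the true evolution with one that switches from $F$ to $F^0$ at height $1$, using the same clocks and marks. A disagreement can start only within distance $d$ of the boundary of $S$, and it spreads by at most $d$ sites at each ring. To reach a probed site or the last quarter along one line of descent, it needs $l=\lfloor m/(10d)\rfloor$ such rings in increasing time order. The probability that this happens on some line is at most $n(2dqK)^l/l!\le\delta/6$.

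We may therefore assume that $F^0$ acts below height $1$. Then, given $\cF_1$, the weights $w$ are independent of the evolution on $S$. Apply Lemma~\ref{dist} with $\eta=1/\lambda$, which needs only $m\ge C\tau^{-2}\log^3(n/\delta)$. Except with probability $\delta/6$, every $w_\bu$ is within a factor $e^3$ of $\bar w_\bu$. So the actual weights satisfy (W1)--(W3) up to this factor.

Condition on $\cF_1$ and on the whole evolution on $S^c$. The proofs of \eqref{bern} and \eqref{drop} now apply directly to $w$ and $T$, with failure probability $\delta/6$. This gives \eqref{approx} for the probes in use. These include the probes $p(a,b)$ from the proof of Lemma~\ref{score}, so \eqref{twosided} holds for $F^0$. Passing from $F^0$ to $F$ leaves $\theta_{ij}$ unchanged and can only increase $\bt_{ij}$, so \eqref{twosided} holds for $F$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
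Fix a letter $a_0$. Let $F_0=0$ and $F_l(x)=\varepsilon\1\{x_l=x_{l+1}=a_0\}$ for $1\le l<m$. These functions satisfy the hypotheses and have different sets $U^*$. Let $\P_l$ be the law of the alignment under $F_l$, and let $D$ denote the Kullback--Leibler divergence. We claim that $D(\P_l\|\P_0)\le Cn\varepsilon^2$.

Only the sites $l$ and $l+1$ matter. Let $Q$ and $Q_0$ be their generators under $F_l$ and $F_0$. The rates of $Q_0$ equal $1$ and those of $Q$ are $1+O(\varepsilon)$. Consider an edge of length $t$ with a given initial state. If $t\le1$, the divergence between the laws of the whole paths is at most $C\varepsilon^2$, because $r\log r-r+1\le(r-1)^2$. If $t>1$, use
\[
e^{tQ}-e^{tQ_0}=\int_0^te^{(t-s)Q}(Q-Q_0)e^{sQ_0}\,ds .
\]
Under $Q_0$ each site is resampled uniformly at rate $q$. So $e^{sQ_0}$ maps an indicator to a function with oscillation at most $2e^{-qs}$. Hence the entries of $e^{tQ}-e^{tQ_0}$ are $O(\varepsilon)$, while those of $e^{tQ_0}$ are at least $c$. The divergence between the laws of the final states is at most their $\chi^2$-distance, which is $O(\varepsilon^2)$. The same bound holds for the laws of the root. There are fewer than $2n$ edges, so the chain rule and the data processing inequality prove the claim.

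Let $\mathcal E_l$ be the event that the estimator returns the set $U^*$ of $F_l$. These events are disjoint and $\P_0(\mathcal E_0)\ge1-\delta$. Thus some $l\ge1$ has $\P_0(\mathcal E_l)\le\delta/(m-1)$, while $\P_l(\mathcal E_l)\ge\frac34$. By data processing,
\[
Cn\varepsilon^2\ge\frac34\log\frac{m-1}\delta-\log2\ge\frac18\log\frac m\delta .\qedhere
\]
\end{proof}

\section{Examples}\label{secex}

A \emph{coalescent point process} is the random tree with
\[
t_{uv}=\max\{H_u,\dots,H_{v-1}\},\qquad 1\le u<v\le n,
\]
where $H_1,\dots,H_{n-1}$ are i.i.d.\ and positive. The genealogy of the survivors of a birth--death process of given age, conditioned on their number, has this form \cite{LS}. We assume that $H_1$ has density at least $\rho>0$ on $(0,2)$. For a Yule tree with birth rate $b$ and age at least $2$, the density is proportional to $e^{-bs}$ up to that age, and one can take $\rho=be^{-2b}$.

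\begin{corollary}\label{yule}
On such a tree there is a constant $C'$, depending only on $q,d,K,\rho$, for which each of the following holds with probability at least $1-2\delta$.
\begin{itemize}
\item[\rm(a)] Let $F$ be $\varepsilon$-separated, $\tau=\tau_0$ and $n\ge C'\varepsilon^{-2}\log(m/\delta)$. If $m\ge C'\varepsilon^{-2}\log^3(n/\delta)$, then $\hat U=U^*$. For interactions of bounded range and the local algorithm, $m\ge C'\log^3(n/\delta)$ suffices.
\item[\rm(b)] Let every nonzero $\theta_{ij}$ be at least $\varepsilon$, and let $\tau=\tau_0\varepsilon/K^2$. If $n\ge C'\varepsilon^{-11}\log(m/\delta)$ and $m\ge C'\varepsilon^{-6}\log^3(n/\delta)$, then the quartet algorithm returns $\hat G=G^*$.
\end{itemize}
\end{corollary}

\begin{proof}
If $H_{2l-1}>1$ and $H_{2l}\in[\tau,2\tau]$, then leaf $2l$ is the first leaf of a family at height $1$ that contains a $\tau$-pair. These events are independent and have probability at least $\rho^2\tau$. Similarly, leaf $4l-2$ begins a family containing a $\tau$-quartet if
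\[
H_{4l-3}>1,\qquad H_{4l-2},H_{4l}\in[\tau,2\tau],\qquad H_{4l-1}\in[R\tau,2R\tau].
\]
This has probability at least $\rho^4\tau^3$. By Chernoff's bound, $M_k(\tau)\ge c\rho^k\tau^{k-1}n$ with probability at least $1-\delta$, for $k=2$ in (a) and $k=4$ in (b). Apply Theorems~\ref{main}, \ref{thlocal} and \ref{thquartet} conditionally on the tree.
\end{proof}

By Theorem~\ref{lower}, the sample size in (a) is optimal up to a constant factor. We make no such claim for the powers of $\varepsilon$ in (b). For fixed $\varepsilon$ and $\delta$, part (b) uses $O(\log m)$ sequences and time $O(m^2\log^4m)$. It applies, for instance, to $F(x)=x_{i_0}x_{i_1}\cdots x_{i_d}$ on $\{-1,1\}^m$. Finding these $d+1$ sites from independent rows with law $P\propto e^F$ is the problem of learning a sparse parity with noise, which is conjectured to require time $m^{\Omega(d)}$; see \cite{KM,GMM}.

Our last example shows that the estimator of \cite{CL} does not carry over to related sequences. That estimator maximizes the multinomial log-likelihood of a segmentation into intervals $I$, minus the penalty $c_0\sum_I(q^{|I|}-1)\log n$.

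\begin{proposition}
Let $A=\{-1,1\}$, let all sites flip independently at rate $1$, and let the root be uniform. Let the tree be the complete binary tree with $n=2^L$ leaves and edges of length $\ell<(\log2)/8$. There is $p_0=p_0(\ell)>0$ such that, for every $c_0>0$, all large $L$ and all $m$, the penalized likelihood estimator equals $U^*$ with probability at most $(1-p_0)^{\lfloor m/2\rfloor}$.
\end{proposition}

\begin{proof}
Put $\vartheta=e^{-2\ell}$, so that $2\vartheta^4>1$. Let $x$ and $y$ be two adjacent columns and let $\Gamma=\overline{xy}-\bar x\,\bar y$ be their sample covariance. Realize all the trees as levels of one infinite tree. As in the work of Kesten and Stigum \cite{KS}, the sequences $\vartheta^{-L}\bar x$, $\vartheta^{-L}\bar y$ and $\vartheta^{-2L}\overline{xy}$ are martingales in $L$. Their second moments are at most $\sum_{l\ge0}(2\vartheta^4)^{-l}<\infty$, and the first two are independent. Hence $\vartheta^{-2L}\Gamma$ converges in mean square.

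Let $\Sigma$ be the covariance matrix of a column and $\Pi$ the centering projection. Let $v$ be the unit vector equal to $n^{-1/2}$ on one half of the tree and to $-n^{-1/2}$ on the other. Then
\[
\E\Gamma^2=n^{-2}\operatorname{tr}(\Pi\Sigma\Pi\Sigma)\ge n^{-2}(v^{\top}\Sigma v)^2\ge\tfrac14\bigl(\vartheta^{2L-2}-\vartheta^{2L}\bigr)^2 .
\]
So the limit is not identically zero. There is thus $p_0>0$ with $\P(|\Gamma|\ge p_0\vartheta^{2L})\ge p_0$ for large $L$.

The true segmentation consists of single sites. By Pinsker's inequality, merging the two columns raises its log-likelihood by at least $n\Gamma^2/2$. On the event above this is at least $p_0^2(2\vartheta^4)^L/2$, whereas the penalty grows only by $c_0L\log2$. Finally, there are $\lfloor m/2\rfloor$ disjoint pairs of adjacent columns, and they are independent.
\end{proof}

On the same tree $M_2(\ell)\ge2^{-1/\ell}n$. So if $\ell\le\tau_0$, Theorem~\ref{thlocal} applies with $\tau=\ell$ and gives the optimal order of the sample size.

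\end{document}
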